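\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\cyl}{\mathcal{C}}
\newcommand{\db}{\bar\partial}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Sparse Frequency Estimation at the Critical Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diederichs gave a lower bound for the energy of $N$ samples of an exponential
sum whose frequencies collide in pairs. It is quadratic in the width $t/(N+1)$
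of the pairs if distinct pairs are $3/(N+1)$ apart. At the critical distance
$2/(N+1)$ his method yields only a cubic rate. We prove that the best rate valid
there uniformly in $N$ is $t^3\log(1/t)$ as $t\to0$. Thus the quadratic rate is
really lost, and the cubic rate can be improved by exactly one logarithm. For
clusters of $L\ge2$ frequencies at distance $L/(N+1)$ the rate is
$t^{2L-1}\log(1/t)$, up to constants depending on $L$. For sums with separation
$(2+\varepsilon)/(N+1)$ we show that the $\ell^p$ condition number of frequency
estimation, in the worst case over all $N$, has exact order
$(\varepsilon\log(1/\varepsilon))^{-1/p}$ as $\varepsilon\to0$, for
$2\le p\le\infty$. In particular, each individual frequency remains well
conditioned uniformly in $\varepsilon>0$.
\end{abstract}
\noindent\textbf{AMS subject classifications.} 65T40, 42C15, 15A18, 47B35

\section{Introduction}

A basic task in signal processing is to recover an exponential sum
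\[
f(x)=\sum_{y\in Y^f}c_ye^{2\pi iyx},\qquad Y^f\subset\T=\R/\Z\ \text{finite},
\]
from perturbed samples $f(1),\dots,f(N)$. The task is well-posed if sums with
close samples have close parameters. This requires separated frequencies. Since
the frequencies of a difference $f-g$ of two separated sums may still collide in
pairs, one needs lower bounds that allow for such pairs.

Diederichs \cite[Theorem 3.6]{D} proved a bound of this kind. If distinct pairs
are at least $3/(N+1)$ apart, a pair of width $t/(N+1)$ contributes to
$\sum_k|f(k)|^2$ with a weight of order $Nt^2$. He observed that the distance
cannot be lowered below $2/(N+1)$, and that at this critical distance his
construction gives only $Nt^3$. Hockmann and Kunis met the same loss with a
different construction \cite[Remark 3.3]{HK}.

In this paper we decide whether the loss lies in the method or in the problem.
The correct weight at the critical distance, uniformly in $N$, is
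\[
Nt^3\log(1/t)\qquad(t\to0).
\]
We prove the lower bound, with each pair weighted by its own width, and we
construct sums that attain it up to a constant. The lower bound is a case of an
inequality for clusters of any fixed size. The same inequality shows that the
loss is a collective effect: it appears when errors are summed over many
frequencies, and is absent for each single one.

The earlier work known to us obtains the quadratic rate at some distance from
the critical value. With $N$ denoting the number of samples, well-posedness is
proved in \cite{D} for separation $6/(N+1)$ and in \cite{HK} for separation above
$4/(N-1)$. The infinitesimal version, a lower bound for the Fisher information,
was studied by Ferreira Da Costa and Mitra \cite{FM} and obtained by Hockmann
\cite{H} for separation above $2/(N-1)$. For Vandermonde matrices with clustered
nodes see \cite{BDGY,KN,LL}. Recently Chen, Lin and Zhang \cite{CLZ} reached the
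weight $Nt^{2L-2}$ for at most $N/4$ nodes in clusters of size $L$ at distance
$(2L+2)/N$.

Our hypothesis is the weakened gap condition of Baiocchi, Komornik and Loreti
\cite{BKL}, whose theorem concerns intervals strictly longer than the critical
one. For separated frequencies on an interval of critical length, Ingham showed
that the $\ell^2$ bound fails \cite{I36} while a bound for single coefficients
survives \cite{I50}. Our estimate for individual frequencies is an analog of the
latter result.

Section \ref{secIdea} explains the method informally. The main inequality is
proved in Section \ref{secMain}. Section \ref{secVander} contains the extremal
construction and the resulting singular value estimates, and Section
\ref{secWell} treats well-posedness.

Throughout, we put
\[
K=N+1,\qquad \|f\|_N^2=\sum_{k=1}^N|f(k)|^2,\qquad
\Phi(s)=s\log(e/s)\quad(0\le s\le1),
\]
with $\Phi(0)=0$. The function $\Phi$ is increasing and concave, and $\Phi(1)=1$.
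The distance on $\T$ is $|\cdot|_\T$, and $\mcs(q)$ is the set of sums whose
frequencies have mutual distances at least $q$. We write $a\lesssim b$ for
$a\le Cb$, and $a\sim b$ if also $b\lesssim a$. Constants may depend on the
cluster size $L$, and on a radius $r$ where one occurs, but on nothing else. We
do not compute them.

\section{Connection to Toeplitz Operators}\label{secIdea}

This section is motivation only. The bounds in \cite{D,HK,M} come from a
band-limited minorant of the sampling interval, which is chosen without regard to
the frequencies. We use instead a weight in the complex plane that is adapted to
them.

Multiply the frequencies by $K$, so that the critical density is one, and spread
each of them into a bump of mass one. If the bumps add up to $1-\nu$ with
$\nu\ge0$, then $\nu$ measures the unused room. The values $f(k)$ with $k\le0$ and
with $k\ge K$ generate holomorphic functions $h_+$ above and $h_-$ below the real
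axis. The samples control the jump
\[
e^{i\psi}h_+-h_-,\qquad\text{where }\psi'=2\pi\nu .
\]
So we need a lower bound for a Toeplitz operator whose symbol has increasing
argument.

If the jump vanishes, then $|h|^2$ is subharmonic, and its Laplacian carries a
multiple of $\nu|h|^2$ on the axis. Testing this against a constant leads to a
bound with weight $\nu$, which corresponds to the cubic rate. We test instead
against a function that behaves like the logarithm of the distance one has to
travel to collect a fixed amount of $\nu$. This replaces $\nu$ by $\Phi(\nu)$.

Three ingredients are classical. The link between exponential systems and
Toeplitz operators is that of \cite{HNP}. Comparing a point set with a smeared
copy of itself is a device of Berndtsson and Ortega-Cerd\`a \cite{BO}. The use of
an extra weight in the $\db$ energy identity comes from the Ohsawa--Takegoshi
theorem \cite{OT}, see also \cite{B}. We prove the versions that we need.

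\section{Logarithmic Weights and Stability}\label{secMain}

We work on the cylinder $\cyl=\C/K\Z$, $K\ge2$, and write $z=x+iv$ and
$\jb z=1+\dist(z,K\Z)$. Integrals without limits extend over the circle $\R/K\Z$,
and double integrals over $\cyl$. A function $h$ is \emph{piecewise smooth} if its
restrictions to $v>0$ and $v<0$ extend smoothly to $v=0$. We denote the boundary
values by $h_+$ and $h_-$, and we take derivatives on each half separately. Let
$\mch$ be the space of bounded piecewise smooth functions that are holomorphic
for $v\ne0$.

Fix a smooth function $\nu$ on the circle such that $0\le\nu\le1$ and $\int\nu$ is
a positive integer. Fix a real $\psi$ with $\psi'=2\pi\nu$. Then $e^{i\psi}$ has
period $K$, and we define
\[
[h]=e^{i\psi}h_+-h_-,\qquad
\rho(x)=\min\Big\{s>0:\int_{x-s}^{x+s}\nu\ge\tfrac3{100}\Big\},\qquad
T=\{z:|v|\le\rho(x)\}.
\]
The function $\rho$ is $1$-Lipschitz and satisfies $1\lesssim\rho\le K/2$.

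Our first step removes the jump, at the price of a $\db$-error which is small
where $\rho$ is large.

\begin{lemma}\label{lemJump}
Let $h\in\mch$ and $A=\int|[h]|^2$. There is a piecewise smooth $H$ with $[H]=0$
and $H=h$ outside $T$, such that
\[
\sup_{v\neq0}\int|(H-h)(x+iv)|^2\,dx\lesssim A,\qquad
\iint\rho(x)\,|\db H|^2\lesssim A .
\]
\end{lemma}

\begin{proof}
Choose a minimal finite cover of the circle by arcs
$J_n=(x_n-\rho_n/4,x_n+\rho_n/4)$ with $\rho_n=\rho(x_n)$. Each point lies in at
most two of them. On the doubled arc $2J_n$ we have
$\rho_n/2\le\rho\le3\rho_n/2$. Hence the doubled arcs have bounded overlap, and the
squares $2J_n\times(-\rho_n/2,\rho_n/2)$ lie in $T$. Let $\vartheta_n$ be a smooth
cutoff supported in the $n$th square and equal to one on $J_n$, with
$0\le\vartheta_n\le1$ and $|\nabla\vartheta_n|\lesssim1/\rho_n$. Let $(\chi_n)$ be
a smooth partition of unity subordinate to $(J_n)$. We regard $a_n=\chi_n[h]$ as a
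compactly supported function on $\R$. Note that $\sum_n\|a_n\|_2^2\le A$.

For $|x-x_n|\le\rho_n$ we have $|\psi(x)-\psi(x_n)|\le6\pi/100<1/2$. So there is
$m_n\in C_c^\infty(\R)$ with $|m_n|\le1/2$ and $1+m_n=e^{i(\psi-\psi(x_n))}$ on
$2J_n$. Let $P$ be the orthogonal projection of $L^2(\R)$ onto positive
frequencies. The Neumann series solves
\[
g_n+m_nPg_n=a_n,\qquad\|g_n\|_2\le2\|a_n\|_2 .
\]
For each $k$, the operator $m_nP$ is also a contraction in the norm
$\sum_{j\le k}\epsilon^j\|g^{(j)}\|_2$ if $\epsilon>0$ is small enough. Thus $g_n$
lies in every Sobolev space.

The Cauchy integral $\frac1{2\pi i}\int_\R g_n(\xi)(\xi-z)^{-1}d\xi$ is therefore
smooth up to the axis, with boundary values $Pg_n$ from above and $Pg_n-g_n$ from
below. Its $L^2$ norm on each horizontal line is at most $\|g_n\|_2$. Let $h_n$ be
this integral, multiplied by $e^{-i\psi(x_n)}$ in the upper half-plane. Then
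$[h_n]=a_n$ on $2J_n$, so that
\[
H=h-\sum_n\vartheta_nh_n
\]
has $[H]=0$. The first estimate follows from the bounded overlap. So does the
second, because $\db H=-\sum_nh_n\db\vartheta_n$ and the $n$th square has height
$\rho_n$.
\end{proof}

Next we need an inequality of Hardy type. For a function $0\le\mu\le2$ on the
circle let
\[
\omega_\mu(x)=\int\frac{\mu(\xi)}{\jb{x-\xi}^2}\,d\xi,\qquad
\Omega_\mu(z)=\int\frac{\mu(\xi)}{\jb{z-\xi}^3}\,d\xi .
\]

\begin{lemma}\label{lemHardy}
Every real Lipschitz function $u$ on $\cyl$ satisfies
\[
\int\omega_\mu u^2+\iint\Omega_\mu u^2\lesssim\int\mu u^2+\iint|\nabla u|^2 .
\]
\end{lemma}

\begin{proof}
For the first term, insert $u(x)^2\le2u(\xi)^2+2(u(x)-u(\xi))^2$ and apply the
$H^{1/2}$ trace inequality
\[
\int_0^K\!\!\int_0^K\frac{(u(x)-u(\xi))^2}{\dist(x-\xi,K\Z)^2}\,d\xi\,dx
\lesssim\iint|\nabla u|^2 .
\]
Its constant does not depend on $K$, since both sides are invariant under
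dilations.

For the second term, insert $u(z)^2\le2u(x)^2+2(u(z)-u(x))^2$. As
$\int_\R\Omega_\mu(x+iv)\,dv\lesssim\omega_\mu(x)$, the first summand has just been
estimated. For the other one we use $\Omega_\mu\lesssim v^{-2}$ and Hardy's
inequality $\int_\R(u(x+iv)-u(x))^2v^{-2}dv\le4\int_\R(\partial_vu)^2dv$.
\end{proof}

We now construct the weight that takes the place of the minorant.

\begin{lemma}\label{lemWeight}
Let $x_0\in\R$, let $D\subset\cyl$ be the disc of radius $1/2$ about $x_0$, and let
$\mu=\nu+\chi_{[x_0-1/4,\,x_0+1/4]}$. There is a smooth $\zeta\ge1$ on $\cyl$ with
the following properties, where $c,C>0$ are absolute constants.
\begin{enumerate}
\item[(W1)] $\Phi(\nu)\le\zeta\nu+\omega_\nu$ on the real axis.
\item[(W2)] $\Delta\zeta\le C\Omega_\nu-c\chi_D$.
\item[(W3)] $\zeta\lesssim\rho$ and $|\nabla\zeta|^2\lesssim\rho\,\Omega_\mu$ on $T$.
\item[(W4)] $\nabla\zeta\to(0,\pm2\pi/K)$ as $v\to\pm\infty$, uniformly in $x$.
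\end{enumerate}
\end{lemma}

\begin{proof}
Let $S(z)=\frac K\pi\sin\frac{\pi z}K$ and $\ell=\frac12\log(1+|S|^2)$. The
function $\ell$ is smooth and even on $\cyl$, and
$\Delta\ell=2|S'|^2(1+|S|^2)^{-2}$. From $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$ and
$|\cos(a+ib)|^2=\cos^2a+\sinh^2b$ we read off that
\begin{align*}
&e^{\ell(z)}\gtrsim\jb z,\quad0\le\Delta\ell(z)\lesssim\jb z^{-4}
&&\text{for all }z,\\
&e^{\ell(z)}\lesssim\jb z,\quad|\nabla\ell(z)|\lesssim\jb z^{-1}
&&\text{for }|v|\le K,\\
&\Delta\ell(z)\gtrsim1&&\text{for }|z|\le1/2,
\end{align*}
and that $\nabla\ell\to(0,\pm\pi/K)$ as $v\to\pm\infty$. The addition theorem and
$|S'|\lesssim e^\ell$ give $\ell(z+w)\le\ell(z)+\ell(w)+C$, whence
\begin{equation}\label{eqSub}
|\ell(\xi-x_0)-\ell(z-x_0)|\le\ell(z-\xi)+C .
\end{equation}

Cut the circle into arcs $I_l$ with $\int_{I_l}\nu=1/100$, and let
$\nu_l=100\,\nu\chi_{I_l}$. These are probability densities. We define
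\[
\kappa_l(z)=\int\big(3\ell(z-\xi)+\ell(\xi-x_0)-\ell(z-x_0)\big)\nu_l(\xi)\,d\xi,
\qquad
\zeta=C_0-\log\sum_le^{-\kappa_l}.
\]
By \eqref{eqSub}, the bracket lies between $2\ell(z-\xi)-C$ and $4\ell(z-\xi)+C$.
Jensen's inequality thus yields
\[
\sum_le^{-\kappa_l(z)}\lesssim\int\jb{z-\xi}^{-2}\nu(\xi)\,d\xi\lesssim1 .
\]
We can therefore fix an absolute constant $C_0$ such that $\zeta\ge1$ everywhere
and $\zeta\ge\log(e/\omega_\nu)$ on the real axis. Property (W1) follows, since
\[
\Phi(\nu)=\nu\log(e/\omega_\nu)+\nu\log(\omega_\nu/\nu)\le\zeta\nu+\omega_\nu .
\]

With $w_l=e^{-\kappa_l}/\sum_je^{-\kappa_j}$ we have
$\nabla\zeta=\sum_lw_l\nabla\kappa_l$, which gives (W4). Differentiating again,
\begin{align*}
\Delta\zeta&=\sum_lw_l\Delta\kappa_l-\sum_lw_l|\nabla\kappa_l-\nabla\zeta|^2\\
&\le300\int\Delta\ell(z-\xi)\,\nu(\xi)\,d\xi-\Delta\ell(z-x_0).
\end{align*}
This gives (W2).

Finally, let $z\in T$ and $\rho=\rho(x)$. The interval $[x-\rho,x+\rho]$ contains a
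whole arc $I_j$. Hence $\zeta\le C_0+\kappa_j\lesssim\log(2+\rho)\lesssim\rho$, and
also $\Omega_\nu(z)\gtrsim\rho^{-3}$. Moreover,
$\Omega_\mu(z)\gtrsim\jb{z-x_0}^{-3}$. Using $s^{-2}\le\rho^{-2}+\rho s^{-3}$ for
$s>0$, we get for every $l$
\[
|\nabla\kappa_l(z)|^2\lesssim\int\jb{z-\xi}^{-2}\nu_l(\xi)\,d\xi+\jb{z-x_0}^{-2}
\lesssim\rho^{-2}+\rho\,\Omega_\mu(z)\lesssim\rho\,\Omega_\mu(z).
\]
As $\nabla\zeta$ is a convex combination of the $\nabla\kappa_l$, this proves (W3).
\end{proof}

Together, the three lemmas give the lower bound for the Toeplitz operator.

\begin{theorem}\label{thmToeplitz}
For all $h\in\mch$, $x_0\in\R$ and $r\ge1$,
\[
\iint_{|v|\le r}\Phi(\nu(x))\,|h|^2+\iint_{\jb{z-x_0}\le r+1}|h|^2
\lesssim\int|[h]|^2 ,
\]
with a constant depending only on $r$.
\end{theorem}

\begin{proof}
Take $A$ and $H$ from Lemma \ref{lemJump}. By the first estimate there, it
suffices to bound the left-hand side with $H$ in place of $h$. Since $[H]=0$, the
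functions $|H|$ and $U=|H|^2$ are Lipschitz on $\cyl$. For $|v|>K/2$ the function
$H$ is bounded, periodic and holomorphic, so $\nabla H$ decays exponentially as
$|v|\to\infty$.

On each half of $\cyl$ consider the form $\alpha=\frac12\im(\bar H\,dH)$. It
satisfies
\[
d\alpha=(|\partial H|^2-|\db H|^2)\,dx\wedge dv .
\]
Along the axis, $H_-=e^{i\psi}H_+$ gives $\alpha_--\alpha_+=\pi\nu U\,dx$. Let
$\zeta$ be either the constant one or the weight of Lemma \ref{lemWeight}. Stokes'
theorem for $\zeta\alpha$ on the two halves shows that
\begin{equation}\label{eqStokes}
\iint\zeta|\partial H|^2+\pi\int\zeta\nu U
=\iint\zeta|\db H|^2-\iint d\zeta\wedge\alpha .
\end{equation}
For $\zeta=1$ the right-hand side is $\lesssim A$. Combining this with Lemma
\ref{lemHardy} for $u=|H|$, we obtain
\begin{equation}\label{eqEnergy}
\iint|\nabla H|^2+\int\nu U+\int\omega_\nu U+\iint\Omega_\nu U\lesssim A .
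\end{equation}

Now let $\zeta,\mu,D$ be as in Lemma \ref{lemWeight}, and put $X=\iint_DU$. For
$|v|,|v'|\le r$ we have
\begin{equation}\label{eqVertical}
U(x+iv)\le2U(x+iv')+4r\int_\R|\nabla H(x+is)|^2ds .
\end{equation}
Take $v=0$ and integrate over the square $|x-x_0|\le1/4$, $|v'|\le1/4$, which lies
in $D$. This gives $\int\mu U\lesssim A+X$, and Lemma \ref{lemHardy} implies
\begin{equation}\label{eqOmega}
\iint\Omega_\mu U\lesssim A+X .
\end{equation}

From $H_x+iH_v=2\db H$ we get
\[
\im(\bar HH_v)=\tfrac12U_x-2\re(\bar H\db H),\qquad
\im(\bar HH_x)=-\tfrac12U_v+2\im(\bar H\db H).
\]
Hence the density of $d\zeta\wedge\alpha$ differs from
$\frac14\nabla\zeta\cdot\nabla U$ by at most $|\nabla\zeta||H||\db H|$. We apply
Green's formula on $|v|\le v_0$. The axis contributes nothing, because $U$ is
continuous, and by (W4) the outer normal derivative of $\zeta$ is positive for
large $v_0$. Letting $v_0\to\infty$ and using (W2), we find
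\[
-\iint\nabla\zeta\cdot\nabla U\le C\iint\Omega_\nu U-cX .
\]
We insert this into \eqref{eqStokes}. Since $\db H$ vanishes outside $T$, property
(W3), Lemma \ref{lemJump}, \eqref{eqEnergy} and \eqref{eqOmega} give
\begin{align*}
\int\zeta\nu U+X&\lesssim\iint\rho|\db H|^2+\iint\Omega_\nu U
+\Big(\iint\rho|\db H|^2\Big)^{1/2}\Big(\iint\Omega_\mu U\Big)^{1/2}\\
&\lesssim A+\sqrt{A(A+X)} .
\end{align*}
As $X$ is finite, it follows that $X\lesssim A$ and $\int\zeta\nu U\lesssim A$.

By (W1) and \eqref{eqEnergy} we now have $\int\Phi(\nu)U\lesssim A$, and
\eqref{eqVertical} with $v'=0$ bounds the first integral in the theorem. The second
is bounded by \eqref{eqOmega}, because $\Omega_\mu(z)\gtrsim\jb{z-x_0}^{-3}$.
\end{proof}

We return to exponential sums. Let
\[
f(x)=\sum_{j=1}^Mc_je^{2\pi iy_jx},\qquad0\le y_1<\dots<y_M<1,
\]
where zero coefficients are allowed. Extend the indices to $\Z$ by $y_{j+M}=y_j+1$
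and $c_{j+M}=c_j$. We call the numbers $\lambda_j=Ky_j$ \emph{nodes} and the
differences $\lambda_{j+1}-\lambda_j$ \emph{gaps}. For an integer $L\ge2$ we assume
\begin{equation}\label{eqGap}
M\le N\qquad\text{and}\qquad\lambda_{j+L}-\lambda_j\ge L\quad\text{for all }j\in\Z .
\end{equation}
Since $\sum_{j=1}^M(\lambda_{j+L}-\lambda_j)=LK$, the first condition follows from
the second as soon as one of the inequalities is strict.

A \emph{cluster} is a maximal run of consecutive nodes with gaps smaller than one.
By \eqref{eqGap} it has at most $L$ nodes. Let $s_j$ be the sum of the coefficients
in the cluster of $\lambda_j$, and put
\[
b_j=|c_j|\prod_{l\ne j}\min\{1,|\lambda_l-\lambda_j|\},\qquad
\delta_j=\min\Big\{1,\max_{j-L\le l\le j}(\lambda_{l+L}-\lambda_l-L)\Big\}.
\]
Thus $\delta_j$ is the slack in \eqref{eqGap} near $\lambda_j$. The following is our
main result.

\begin{theorem}\label{thmMain}
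If \eqref{eqGap} holds, then
\[
\max_j\big(b_j^2+|s_j|^2\big)+\sum_{j=1}^M\Phi(\delta_j)\big(b_j^2+|s_j|^2\big)
\lesssim\frac{\|f\|_N^2}K ,
\]
with a constant depending only on $L$.
\end{theorem}

\begin{proof}
\emph{The function $\nu$.} Fix an even $\gamma\in C_c^\infty(\R)$ with $\gamma\ge0$,
integral one, and $\gamma>0$ on $[-3L,3L]$. Let
$\beta=\frac1L\chi_{[-L/2,L/2]}*\gamma$ and
$\nu=1-\sum_{j\in\Z}\beta(\cdot-\lambda_j)$. When $j$ runs through one residue class
modulo $L$, the intervals $[\lambda_j-L/2,\lambda_j+L/2]$ do not overlap. Therefore
\[
\nu=\frac1L\sum_{l\in\Z}\chi_{[\lambda_l+L/2,\ \lambda_{l+L}-L/2]}*\gamma .
\]
So $\nu$ is smooth and $K$-periodic, $0\le\nu\le1$, and $\int\nu=K-M$ is a positive
integer. For $j-L\le l\le j$ the $l$th interval in this sum has distance at most
$L/2$ from $\lambda_j$. One of these intervals thus contains a subinterval of length
$\delta_j$ lying within $L/2+1$ of $\lambda_j$. With $r=L+1$ we conclude that
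\begin{equation}\label{eqNuDelta}
\nu(x)\gtrsim\delta_j\qquad\text{for }|x-\lambda_j|\le r .
\end{equation}

\emph{A product vanishing at the nodes.} For $v\ge0$, with arguments in $[0,\pi]$,
let
\[
E_0(z)=z\exp\Big(-\int_\R\log(z-\xi)\beta(\xi)\,d\xi\Big),\qquad
E(z)=\prod_{j\in\Z}E_0(z-\lambda_j).
\]
The integral is holomorphic for $v>0$ and smooth up to the axis. For large $|z|$ we
have $E_0(z)=\exp(-\int_\R\log(1-\xi/z)\beta(\xi)d\xi)=1+O(|z|^{-2})$, as $\beta$ is
even. Each unit interval contains at most $L$ nodes. Hence the product converges,
has period $K$, is smooth up to the axis, and satisfies
\[
|E(z)|\sim\Pi(z):=\prod_{j\in\Z}\min\{1,|z-\lambda_j|\}.
\]
For real $x\ne0$ we have $\overline{E_0(x)}/E_0(x)=\exp(2\pi i\int_x^\infty\beta)$.
Taking logarithmic derivatives, we see that
\[
e^{2\pi ix}\,\overline{E(x)}=e^{i\psi(x)}E(x)
\]
for a real function $\psi$ with $\psi'=2\pi\nu$.

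\emph{The function $h$.} Let
\[
R(z)=\frac1K\sum_{j=1}^M\frac{c_j}{e^{2\pi i(z-\lambda_j)/K}-1},\qquad
G(z)=\frac1K\sum_{k=1}^Nf(k)e^{-2\pi ikz/K}.
\]
The function $R$ has at most simple poles at the nodes, with residues $c_j/(2\pi i)$,
and it is bounded for $v\ge1$. For $v<0$ it equals
$\frac1K\sum_{k\ge1}f(k)e^{-2\pi ikz/K}$, so $e^{2\pi iz}(R-G)$ is bounded for
$v\le-1$. Consequently
\[
h(z)=\begin{cases}R(z)E(z),&v>0,\\
e^{2\pi iz}\,(R(z)-G(z))\,\overline{E(\bar z)},&v<0,\end{cases}
\]
belongs to $\mch$, and $[h]=e^{2\pi ix}G\bar E$. Parseval's identity gives
\[
\int|[h]|^2+\iint_{|v|\le r}|G|^2\lesssim\|f\|_N^2/K .
\]
Let $D_j\subset\C$ be the disc of radius $r$ about $\lambda_j$, and let
$B_j=\iint_{D_j}(|h|^2+|G|^2)$. The discs $D_j$, $j\in\Z$, have bounded overlap. By
Theorem \ref{thmToeplitz}, \eqref{eqNuDelta} and the concavity of $\Phi$,
\[
\max_jB_j+\sum_{j=1}^M\Phi(\delta_j)B_j\lesssim\|f\|_N^2/K .
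\]

\emph{The coefficients.} It remains to show that $b_j^2+|s_j|^2\lesssim B_j$. On
$D_j$ we have $|R|\Pi\lesssim|h|+|G|$. The polynomial
$Q_j(z)=\prod_{|\lambda_l-\lambda_j|\le r+1}(z-\lambda_l)$ has bounded degree, so
$|Q_j|\sim\Pi$ on $D_j$. As $Q_jR$ is holomorphic on $D_j$, the mean value inequality
yields
\[
|R(z)|^2\,\Pi(z)^2\lesssim B_j\qquad\text{for }|z-\lambda_j|\le L .
\]
Letting $z\to\lambda_j$ gives $b_j^2\lesssim B_j$. Let $\lambda'$ and $\lambda''$ be
the first and last nodes in the cluster of $\lambda_j$. The boundary of the rectangle
$[\lambda'-\frac12,\lambda''+\frac12]\times[-\frac12,\frac12]$ lies within $L$ of
$\lambda_j$ and has distance at least $1/2$ from all nodes. There $\Pi\gtrsim1$, and
the residue theorem gives $|s_j|^2\lesssim B_j$.
\end{proof}

For $L=2$ we obtain the critical version of \cite[Theorem 3.6]{D}. We keep the
notation used there, and represent $n(y)-y$ by a number in $(-\frac12,\frac12)$.

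\begin{corollary}\label{corPairs}
Let $N\ge3$. Suppose that $Y^f$ splits into single frequencies $y\in Y_3$ and disjoint
pairs $\{y,n(y)\}$, $y\in Y_1$, with $t_y:=K|y-n(y)|_\T<2$. Suppose that any two
frequencies which do not form a pair have distance at least $2/K$. Then
\begin{align*}
\frac{\|f\|_N^2}K\gtrsim\sum_{y\in Y_3}|c_y|^2
&+\sum_{y\in Y_1}\big|c_y+e^{\pi iK(n(y)-y)}c_{n(y)}\big|^2\\
&+\sum_{y\in Y_1}t_y^3\log\frac4{t_y}\,\big(|c_y|^2+|c_{n(y)}|^2\big).
\end{align*}
\end{corollary}

\begin{proof}
Of any two consecutive gaps, one is at least $2$. So \eqref{eqGap} holds with $L=2$.
Both nodes of a pair have $\delta_j\ge\min\{1,t_y\}$ and $b_j=\min\{1,t_y\}|c_j|$.
Theorem \ref{thmMain} thus bounds the last sum.

The other two sums are bounded by the minorant argument of \cite{D}. The function
\[
\phi(x)=\frac{\sin^2(\pi x)}{\pi^2x^2(1-x^2)}
=(1-x^2)\prod_{m\ge2}\Big(1-\frac{x^2}{m^2}\Big)^2
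\]
satisfies $\phi\le\chi_{(-1,1)}$. Its Fourier transform vanishes outside $[-1,1]$,
and on this interval $\hat\phi(w)=1-|w|+\sin(2\pi|w|)/(2\pi)\in[0,1]$. Write
$\tilde c_y=e^{\pi iK(n(y)-y)}c_{n(y)}$. Poisson summation gives
\begin{align*}
\|f\|_N^2&\ge\sum_{k\in\Z}\phi\Big(\frac{2k}K-1\Big)|f(k)|^2\\
&=\frac K2\sum_{y\in Y_3}|c_y|^2+\frac K4\sum_{y\in Y_1}\sum_\pm
\big(1\pm\hat\phi(t_y/2)\big)\,|c_y\pm\tilde c_y|^2 ,
\end{align*}
and we drop the terms with the minus sign.
\end{proof}

The terms just dropped carry the factor $1-\hat\phi(t_y/2)\sim t_y^3$. This is the
cubic rate noted in \cite{D}.

\section{Extremal Sums and Singular Values of Vandermonde Matrices}\label{secVander}

We now show that $\Phi$ cannot be replaced by a function of larger order. We arrange
clusters in long equispaced runs and place one auxiliary node between consecutive
runs. The total number of nodes is $N+1$, so some sum with these nodes vanishes at
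all sampling points. Removing the few auxiliary nodes leaves a sum with small samples.
Auxiliary nodes are also used in \cite{CLZ}, there to prove lower bounds.

\begin{theorem}\label{thmExample}
Let $L\ge2$, $0<\eta\le e^{-3}$, $0<t\le1/L$ and $K\ge6L^2/\Phi(\eta)$. There is a sum
$f$ with $M$ frequencies, $K/2\le M\le N$, and the following properties. Its nodes form
groups of $L$ equispaced points with spacing $t$, and the centers of the groups are at
least $L+\eta$ apart. All coefficients satisfy $|c_j|\sim1$, and
\[
\|f\|_N^2\lesssim K\,t^{2L-2}\,\Phi(\eta)\,M .
\]
\end{theorem}

\begin{proof}
Let $n=\lfloor1/\Phi(\eta)\rfloor$ and $\theta=2n\eta$. Then $n\sim1/\Phi(\eta)$ and
$\theta\le2/\log(e/\eta)$, so
\begin{equation}\label{eqTheta}
\theta\le1/2,\qquad\theta\,(1+\log n)\le2 .
\end{equation}
The interval $[K/(2Ln+1),K/(Ln+1)]$ has length at least $K/(6Ln)\ge L$. It therefore
contains an integer $m\equiv K\pmod L$, and we can write
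\[
K=\sum_{l=1}^m(Ln_l+1)\qquad\text{with integers }n\le n_l\le2n .
\]

Cut the circle $\R/K\Z$ into $m$ \emph{blocks} of lengths $Ln_l+1$. Divide the $l$th
block into $n_l$ \emph{long cells} of length $L+\theta/n_l\ge L+\eta$ and two margins of
length $(1-\theta)/2$, one at each end. Two adjacent margins form a \emph{short cell}.
In each long cell place $L$ nodes with spacing $t$, symmetrically about its midpoint. In
each short cell place one auxiliary node at the midpoint. This gives a set $\Lambda$ of
$K$ nodes, each at distance at least $1/4$ from the ends of its cell.

For $a\in\Lambda$ let $z_a=e^{2\pi ia/K}$ and
$P_a=\prod_{a'\in\Lambda\setminus\{a\}}(z_a-z_{a'})$. Let $L_a\in\{1,L\}$ be the number
of nodes in the cell of $a$. We claim that
\begin{equation}\label{eqProduct}
|P_a|\sim K\,t^{L_a-1}.
\end{equation}
Put $u(x)=\log|2\sin(\pi x/K)|$, so that $\log|P_a|=\sum_{a'\ne a}u(a-a')$. We have
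\[
\int u=0,\qquad u(x)=\log\frac{\dist(x,K\Z)}K+O(1),\qquad
|u''(x)|\lesssim\dist(x,K\Z)^{-2}.
\]
Let $w$ be the density that is constant on each cell and gives it a mass equal to its
number of nodes. We compare $\log|P_a|$ with $\int u(a-x)w(x)\,dx$, cell by cell.

On every cell the nodes and $w$ have the same mass and the same barycenter. By Taylor's
formula, a cell at distance $d\ge1/4$ from $a$ contributes $O(d^{-2})$ to the
difference. These errors add up to $O(1)$. In the cell of $a$, the other nodes
contribute $(L_a-1)\log(t/K)+O(1)$, while $w$ contributes $-L_a\log K+O(1)$. Hence
\[
\log|P_a|=\log\big(Kt^{L_a-1}\big)+\int u(a-x)\,(w(x)-1)\,dx+O(1).
\]

On each block, $w-1$ is symmetric about the midpoint and has integral zero. Its $L^1$
norm there is $2\theta$, and $|w-1|\le2\theta$. A block at distance $d\ge n$ from $a$
thus contributes $O(\theta n^2/d^2)$ to the last integral, and these terms add up to
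$O(\theta)$. There are $O(1)$ other blocks. On them we may subtract the constant
$\log(n/K)$ from $u$. Using the bound on $|w-1|$ within distance one of $a$ and the
$L^1$ bound elsewhere, we see that each contributes $O(\theta(1+\log n))$. By
\eqref{eqTheta}, this proves \eqref{eqProduct}.

A divided difference on $K$ points annihilates polynomials of degree at most $K-2$.
Thus $\sum_{a\in\Lambda}z_a^{k-1}/P_a=0$ for $k=1,\dots,N$. Let
$c_a=Kt^{L-1}/(z_aP_a)$, and split
\[
\sum_{a\in\Lambda}c_ae^{2\pi iax/K}=f(x)+f_0(x),
\]
where $f_0$ collects the auxiliary nodes. Then $f=-f_0$ at $1,\dots,N$. By
\eqref{eqProduct}, the coefficients of $f$ have modulus $\sim1$ and those of $f_0$ have
modulus $\sim t^{L-1}$. Moreover, $f$ has $M=K-m\ge K/2$ frequencies, and
$m\le M/(Ln)\lesssim\Phi(\eta)M$.

The large sieve inequality states that $\|g\|_N^2\le(N-1+1/q)\sum_y|c_y|^2$ for every
$g\in\mcs(q)$ with coefficients $c_y$ and $q\le 1/2$, see \cite{V}. Since
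$f_0\in\mcs(1/K)$, it gives
\[
\|f\|_N^2=\|f_0\|_N^2\lesssim Kmt^{2L-2}\lesssim Kt^{2L-2}\Phi(\eta)M.\qedhere
\]
\end{proof}

\textbf{Sharpness}: Take $L=2$ and $\eta=t\le e^{-3}$. For every $K\ge24/\Phi(t)$ we
get a sum that satisfies the assumptions of Corollary \ref{corPairs}, with
$Y_3=\emptyset$ and all $t_y=t$, and for which
\[
\frac{\|f\|_N^2}K\lesssim t^3\log\frac4t\,\sum_{y\in Y^f}|c_y|^2 .
\]
So no weight of larger order than $t^3\log(1/t)$ is valid for all $N$. In particular,
the quadratic bound of \cite{D} fails at distance $2/(N+1)$, whatever the constant.

\medskip
Let $V_N=(e^{2\pi iky_j})_{0\le k<N,\,1\le j\le M}$, and let $\sigma_{\min}$ be its
smallest singular value. Shifting the row index by one multiplies the columns by
unimodular numbers. Hence $\sigma_{\min}^2$ is the minimum of $\|f\|_N^2/\|c\|_2^2$.

\begin{corollary}\label{corVander}
Let $L\ge2$, $0\le\varepsilon\le1$, $0<t\le1$ and $\eta=\max\{\varepsilon,t\}$. Suppose
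that all differences $y_{j+1}-y_j$, $j\in\Z$, are at least $t/K$, and that among any $L$
consecutive ones at least one is $(L+\varepsilon)/K$ or more. Then
\[
\sigma_{\min}^2\gtrsim K\,t^{2L-2}\,\eta\log(e/\eta).
\]
If $\eta\le e^{-3}/L$ and $K\ge6L^2/\Phi(\eta)$, then some such set of frequencies
satisfies the reverse inequality as well. The constants depend only on $L$.
\end{corollary}

\begin{proof}
We have $\lambda_{j+L}-\lambda_j\ge L+\varepsilon+(L-1)t$. So \eqref{eqGap} holds and
$\delta_j\ge\eta$. Since clusters have at most $L$ nodes, $b_j\ge t^{L-1}|c_j|$. The
lower bound now follows from Theorem \ref{thmMain}.

For the converse, apply Theorem \ref{thmExample} with $L\eta$ in place of $\eta$. The
gaps between groups are at least $L+L\eta-(L-1)t\ge L+\varepsilon$, and
$\Phi(\eta)\le\Phi(L\eta)\le L\Phi(\eta)$.
\end{proof}

At the critical distance, $\varepsilon=0$, the worst case is therefore
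$\sigma_{\min}^2\sim Kt^{2L-1}\log(1/t)$ for small $t$ and $K\ge6L^2/\Phi(t)$.

\section{Well-posedness and Condition Numbers}\label{secWell}

Finally, we compare two sums $f,g\in\mcs(2/K)$, with coefficients $c^f$ and $c^g$. We
say that $y\in Y^f$ is \emph{matched} with $n(y)\in Y^g$ if $|y-n(y)|_\T<1/K$. Every
frequency has at most one partner. We collect the errors in a vector $\mathbf d$, which
has one entry
\[
\Big(|c^f_y-c^g_{n(y)}|^2+K^2|y-n(y)|_\T^2\,\big(|c^f_y|^2+|c^g_{n(y)}|^2\big)\Big)^{1/2}
\]
for each match. For each unmatched frequency of $f$ or $g$ it has one further entry, the
modulus of the coefficient.

\begin{corollary}\label{corWell}
Let $N\ge2$, $0\le\varepsilon\le1$ and $f,g\in\mcs((2+\varepsilon)/K)$. If
$\varepsilon=0$, assume also that $|Y^f|+|Y^g|\le N$. Then, with absolute constants,
\begin{equation}\label{eqSup}
\|\mathbf d\|_\infty\lesssim K^{-1/2}\|f-g\|_N ,
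\end{equation}
and for $\varepsilon>0$ and $2\le p\le\infty$,
\begin{equation}\label{eqP}
\|\mathbf d\|_p\lesssim\big(\varepsilon\log(e/\varepsilon)\big)^{-1/p}\,
K^{-1/2}\|f-g\|_N .
\end{equation}
For $0<\varepsilon\le e^{-3}$, the bound \eqref{eqP} is attained up to a constant by
some $f\ne g$ in each of the following cases: $p=2$ and any $K\ge24/\Phi(\varepsilon)$;
any $p\in[2,\infty]$ and $K=\lceil24/\Phi(\varepsilon)\rceil$.
\end{corollary}

\begin{proof}
Regard $f-g$ as a sum with frequency set $Y^f\cup Y^g$. Among three consecutive nodes,
two belong to the same sum, so $\lambda_{j+2}-\lambda_j\ge2+\varepsilon$. Hence
\eqref{eqGap} holds with $L=2$, and $\delta_j\ge\varepsilon$. The clusters are exactly
the matches and the unmatched frequencies, a common frequency being a cluster with one
node. The square of each entry of $\mathbf d$ is at most the sum of $b_j^2+|s_j|^2$ over
its cluster. Theorem \ref{thmMain} gives \eqref{eqSup} and the case $p=2$ of
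\eqref{eqP}. The general case follows from
$\|\mathbf d\|_p\le\|\mathbf d\|_2^{2/p}\|\mathbf d\|_\infty^{1-2/p}$.

For the last statement, take the sum from Theorem \ref{thmExample} with $L=2$,
$\eta=\varepsilon$ and any $t\le1/2$. Write it as $f-g$, where $f$ has the left and $g$
the right node of each group. Both sums lie in $\mcs((2+\varepsilon)/K)$, and
$\mathbf d$ has $M/2\sim K$ entries, all $\gtrsim t$. Therefore
\[
\frac{\|\mathbf d\|_p}{K^{-1/2}\|f-g\|_N}\gtrsim
\frac{K^{1/p}}{(K\Phi(\varepsilon))^{1/2}} .
\]
In both cases the right-hand side is $\sim\Phi(\varepsilon)^{-1/p}$.
\end{proof}

In the language of \cite{D}, estimate \eqref{eqSup} is conditional well-posedness.
Suppose that all coefficients have modulus at least $c_{\min}$ and that
$\|f-g\|_N^2<c\,Kc_{\min}^2$, for a suitable absolute constant $c>0$. Then every
frequency is matched, and
\[
|y-n(y)|_\T\lesssim\frac{\|f-g\|_N}{K^{3/2}\,|c^f_y|},\qquad
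|c^f_y-c^g_{n(y)}|\lesssim\frac{\|f-g\|_N}{K^{1/2}} .
\]
These are the rates for a single exponential. They hold uniformly in $\varepsilon$ and in
the number of frequencies.

\begin{remark}
The additional assumption for $\varepsilon=0$ cannot be dropped. If $K$ is even, the sum
$\sum_{j=0}^{K-1}e^{2\pi ijx/K}$ vanishes at $1,\dots,N$. Splitting it into even and odd
$j$ gives two different elements of $\mcs(2/K)$ with the same samples.

Nor do the assumptions on $c_{\min}$ and $\|f-g\|_N$ improve \eqref{eqP}. In the extremal
sums all coefficients have modulus $\sim1$, and $\|f-g\|_N\to0$ as $t\to0$.
\end{remark}

\end{document}
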